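# A SHORT PROOF OF CONVERGENCE FOR THE INEXACT PROXIMAL POINT ALGORITHM ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a maximal monotone vector field, with closed domain and at least one singularity, on a finite-dimensional Hadamard manifold. We give a short proof of the theorem of Ahmadi and Khatibzadeh that inexact proximal iterates converge to a singularity when the errors are summable and the squared step sizes are not. The proof rests on one telescoping inequality, and it uses neither resolvents nor the exact algorithm. The same inequality handles strongly monotone fields and convex minimization when a solution exists, the errors are summable and the step sizes are not.

*Mathematics Subject Classification:* 47H05, 49J40.

*Key words and phrases:* Proximal point algorithm, Monotone vector field, Summable errors, Hadamard manifold.

## 1. Introduction

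Let $A$ be a maximal monotone operator on a real Hilbert space, and suppose that $A$ has a zero. Given step sizes $\lambda_n>0$ and errors $e_n$, the proximal point algorithm looks for a zero by solving successively

$$y_{n-1}-y_n-e_n\in\lambda_nA(y_n),\qquad n=1,2,\dots$$

The method goes back to Martinet [9]. For summable errors, Rockafellar [11] obtained weak convergence to a zero when $\inf_n\lambda_n>0$, and Brézis and Lions [2] weakened this requirement to $\sum\lambda_n^2=\infty$. On Hadamard manifolds, the exact algorithm was studied by Ferreira and Oliveira [5] for convex functions, and by Li, López and Martín-Márquez [7] for maximal monotone vector fields with $\inf_n\lambda_n>0$. Ahmadi and Khatibzadeh [1] then carried the Brézis–Lions theorem, errors included, over to this setting.

To state their result we fix some notation. Throughout, $M$ is a Hadamard manifold, that is, a complete, simply connected, finite-dimensional Riemannian manifold of nonpositive sectional curvature. Its distance is denoted by $d$. The following textbook facts are the only results that we use without proof.

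**Proposition 1.1** (see [12]). *Every bounded sequence in $M$ has a convergent subsequence. For each $p\in M$, the map $\exp_p:T_pM\to M$ is a diffeomorphism, $\|\exp_p^{-1}x\|=d(p,x)$, and*

$$\|\exp_p^{-1}x-\exp_p^{-1}y\|\leqslant d(x,y),\qquad x,y\in M.\tag{1}$$

These are the Hopf–Rinow theorem, the Cartan–Hadamard theorem and, after squaring (1), the comparison form of the law of cosines [12, p. 223]. In Euclidean space (1) is an identity.

A multivalued vector field $A$ assigns a set $A(p)\subseteq T_pM$ to each $p\in M$. Its domain is $\mathcal D(A)=\{p:A(p)\neq\varnothing\}$, and its *singularities* are the points of $A^{-1}(0)=\{p:0\in A(p)\}$.

**Definition 1.2** ([7]). The field $A$ is called

(i) *monotone* if, for all $p,q\in\mathcal D(A)$, $u\in A(p)$ and $v\in A(q)$,

$$\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle\leqslant0;\tag{2}$$

(ii) *strongly monotone* if the same holds with $-\rho\,d^2(p,q)$ on the right, for a fixed $\rho>0$;

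(iii) *maximal monotone* if it is monotone, and $u\in A(p)$ whenever $p\in\mathcal D(A)$ and $u\in T_pM$ satisfy (2) for all $q\in\mathcal D(A)$ and $v\in A(q)$.

The inexact algorithm on $M$ starts from a point $y_0$ and produces points $y_n$ such that

$$\exp_{y_n}^{-1}y_{n-1}-e_n=\lambda_nu_n,\qquad u_n\in A(y_n),\qquad n=1,2,\dots,\tag{3}$$

where $\lambda_n>0$ and the errors $e_n\in T_{y_n}M$ satisfy

$$\sum_{n=1}^\infty\|e_n\|<\infty.\tag{4}$$

Up to indexing, this is algorithm (9) of [1], where (4) is a standing assumption. Our statements apply to every sequence satisfying (3) and (4). For the separate question of solvability of the steps, see [7, Remark 4.4].

The main theorem of Ahmadi and Khatibzadeh [1, Theorem 2.4] says that $\{y_n\}$ converges to a singularity if $A$ is maximal monotone with closed convex domain, $A^{-1}(0)\neq\varnothing$ and $\sum\lambda_n^2=\infty$. Their proof has two parts. For the exact algorithm, they show that $\|u_n\|$ decreases to zero and then invoke the upper Kuratowski semicontinuity of $A$. To admit errors, they restart the exact algorithm at every $y_k$ and show that the resulting limits form a Cauchy sequence. This second part relies on the existence and nonexpansiveness of resolvents.

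Under the same condition on the steps, Leuştean, Nicolae and Sipoş [6] and Chaipunya and Kohsaka [3, Theorem 5.1] proved $\Delta$-convergence of exact resolvent iterations in complete CAT(0) spaces. Closest to our argument is that of Louzeiro, Serra and Vieira [8, Lemma 10 and Theorem 11], who treat subdifferentials of real-valued convex functions on $M$ with summable relative errors. As they do, we use compactness to work with a single subsequence on which $\|u_n\|\to0$. Their proof first bounds the iterates by an infinite product. It feeds that bound into a second estimate for the step lengths, passes from step lengths to $\|u_n\|$, applies a closedness theorem, and ends with a tail estimate. Inexact methods for vector fields are also studied in [13, 14]. We did not have access to those two papers, and our comparison does not extend to their proofs.

Our purpose is to prove the full theorem of [1] from one inequality. We apply (1) at $y_n$ and absorb the error in that tangent space *before* squaring, so there are no cross terms involving $e_n$ and no step lengths to estimate. In a Hilbert space this amounts to the familiar resolvent inequality at the perturbed point $y_{n-1}-e_n$. We then add the remaining errors to the distance, a standard device for quasi-Fejér sequences (see [4] for that theory). The result telescopes with no error term. It gives boundedness, the required subsequence and convergence of the whole sequence at once. The limit is identified by Minty's classical argument [10].

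Lemma 2.1 and Theorem 2.2 contain the entire proof. Theorems 2.4 and 3.1 deduce from the same lemma the companion results [1, Theorems 2.5 and 3.2]. The transfer principle [1, Theorem 2.3] is not needed, and we do not treat the demipositive fields of [1, Theorem 2.7].

## 2. Convergence Results for the Inexact Algorithm

For a sequence satisfying (3) and (4), and a singularity $z$, put

$$r_n(z)=d(y_n,z)+\sum_{k>n}\|e_k\|,\qquad g_n(z)=-\langle u_n,\exp_{y_n}^{-1}z\rangle.$$

If $A$ is monotone, then $g_n(z)\geqslant0$, by (2) with $q=z$ and $v=0$.

**Lemma 2.1.** *Let $A$ be monotone, let $\{y_n\}$ satisfy (3) and (4), and let $z\in A^{-1}(0)$. Then*

$$\lambda_n^2\|u_n\|^2+2\lambda_ng_n(z)\leqslant r_{n-1}^2(z)-r_n^2(z),\qquad n\geqslant1.\tag{5}$$

*Consequently:*

(i) *$\{y_n\}$ is bounded, $\sum\lambda_n^2\|u_n\|^2<\infty$ and $\sum\lambda_ng_n(z)<\infty$;*

(ii) *if $z$ is a cluster point of $\{y_n\}$, then $y_n\to z$.*

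*Proof.* Write $a=d(y_n,z)$, $b=d(y_{n-1},z)+\|e_n\|$ and $t=\sum_{k>n}\|e_k\|$. By (3) and (1),

$$\|\lambda_nu_n-\exp_{y_n}^{-1}z\|\leqslant\|\exp_{y_n}^{-1}y_{n-1}-\exp_{y_n}^{-1}z\|+\|e_n\|\leqslant b.$$

Squaring gives $\lambda_n^2\|u_n\|^2+2\lambda_ng_n(z)\leqslant b^2-a^2$. In particular $a\leqslant b$, so

$$b^2-a^2\leqslant(b+t)^2-(a+t)^2=r_{n-1}^2(z)-r_n^2(z).$$

This proves (5). Hence $r_n(z)$ is nonincreasing and $d(y_n,z)\leqslant r_0(z)$, and summing (5) completes (i). If $z$ is a cluster point, the nonincreasing sequence $r_n(z)$ tends to zero along a subsequence, and therefore tends to zero. This gives (ii). ∎

**Theorem 2.2** (Ahmadi and Khatibzadeh). *Let $A$ be a maximal monotone vector field on $M$ with closed domain and $A^{-1}(0)\neq\varnothing$. If $\sum\lambda_n^2=\infty$, then every sequence $\{y_n\}$ satisfying (3) and (4) converges to a singularity of $A$.*

*Proof.* By Lemma 2.1(i), $\{y_n\}$ is bounded and $\sum\lambda_n^2\|u_n\|^2<\infty$, so $\liminf\|u_n\|=0$. Choose a subsequence with $\|u_{n_j}\|\to0$ and $y_{n_j}\to p$. Then $p\in\mathcal D(A)$, since the domain is closed. For any $q\in\mathcal D(A)$ and $v\in A(q)$, monotonicity gives

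$$\langle v,\exp_q^{-1}y_{n_j}\rangle\leqslant-\langle u_{n_j},\exp_{y_{n_j}}^{-1}q\rangle\leqslant\|u_{n_j}\|\,d(y_{n_j},q).$$

In the limit, $\langle v,\exp_q^{-1}p\rangle\leqslant0$. Thus $0\in A(p)$ by maximality, and $y_n\to p$ by Lemma 2.1(ii) with $z=p$. ∎

**Remark 2.3.** Summing (5) also gives, for every singularity $z$, the explicit bound

$$\min_{1\leqslant k\leqslant n}\|u_k\|\leqslant\Big(d(y_0,z)+\sum_{k=1}^\infty\|e_k\|\Big)\Big(\sum_{k=1}^n\lambda_k^2\Big)^{-1/2}.$$

The classical example of a rotation shows that the condition on the steps in Theorem 2.2 cannot be weakened. Take $M=\mathbb C$, $A(x)=\{ix\}$, $e_n=0$ and $y_0\neq0$. Then $|y_n|^2=|y_0|^2\prod_{k=1}^n(1+\lambda_k^2)^{-1}$, which tends to zero only if $\sum\lambda_k^2=\infty$.

For strongly monotone fields, the second term of (5) permits smaller steps.

**Theorem 2.4.** *Let $A$ be strongly monotone and let $z\in A^{-1}(0)$. If $\sum\lambda_n=\infty$, then every sequence $\{y_n\}$ satisfying (3) and (4) converges to $z$.*

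*Proof.* Here $g_n(z)\geqslant\rho\,d^2(y_n,z)$, so $\sum\lambda_nd^2(y_n,z)<\infty$ by Lemma 2.1(i). Hence $z$ is a cluster point, and Lemma 2.1(ii) applies. ∎

## 3. Application to Convex Minimization

Let $f:M\to(-\infty,+\infty]$ be proper, lower semicontinuous and geodesically convex. Where $f(p)$ is finite, put

$$\partial f(p)=\{u\in T_pM:\ f(q)\geqslant f(p)+\langle u,\exp_p^{-1}q\rangle\ \text{ for all }q\in M\},$$

and put $\partial f(p)=\varnothing$ elsewhere. Adding the defining inequalities at two points shows that $\partial f$ is monotone. Its singularities are exactly the minimizers of $f$. Since Lemma 2.1 requires only monotonicity, we need not know that $\partial f$ is maximal or that its domain is closed.

**Theorem 3.1.** *Let $f$ be as above, and suppose that $f$ has a minimizer and $\sum\lambda_n=\infty$. Then every sequence $\{y_n\}$ satisfying (3) and (4) with $A=\partial f$ converges to a minimizer of $f$. If moreover $e_n=0$ for all $n$, then*

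$$f(y_n)-\min f=o\Big(\big(\textstyle\sum_{k=1}^n\lambda_k\big)^{-1}\Big).$$

*Proof.* Let $z$ be a minimizer, and put $\delta_n=f(y_n)-f(z)$ for $n\geqslant1$. Since $u_n\in\partial f(y_n)$, we have $0\leqslant\delta_n\leqslant g_n(z)$. By Lemma 2.1(i), $\{y_n\}$ is bounded and $\sum\lambda_n\delta_n<\infty$. So there is a subsequence with $\delta_{n_j}\to0$ and $y_{n_j}\to p$. Lower semicontinuity makes $p$ a minimizer, and Lemma 2.1(ii) gives $y_n\to p$.

If the errors vanish, then

$$f(y_{n-1})-f(y_n)\geqslant\langle u_n,\exp_{y_n}^{-1}y_{n-1}\rangle=\lambda_n\|u_n\|^2\geqslant0,$$

so $\delta_n$ decreases to zero. For $n>N$ it follows that

$$\delta_n\sum_{k=1}^n\lambda_k\leqslant\delta_n\sum_{k=1}^N\lambda_k+\sum_{k>N}\lambda_k\delta_k.$$

Let first $n\to\infty$ and then $N\to\infty$. ∎
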